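# Attaining the Information Theoretic Bound on Negative Log Likelihood in One Pass: Fast Algorithms with Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion theory bounds the negative log likelihood that a latent variable model can reach when its prior is optimized. In this article we ask how cheaply that bound can be attained when every sample must be predicted before it is seen. With $d$ latent values and $N$ samples, this is Cover's universal portfolio problem, whose minimax regret has order $d\log(2+N/d)$. Earlier methods with this regret spend time at least proportional to $N$ on each sample, while earlier fast methods have regret bounds of at least $d^2\log^2N$, or of order $\sqrt{dN}$. We give a deterministic algorithm with regret of minimax order and $\tilde O(d^2)$ amortized operations per sample, with no assumption on the likelihoods. We also give a randomized algorithm with expected regret $O(d\log N)$ whose running time is nearly linear in the size of the input once $N\ge d^3$. Both work by maintaining the rate-distortion lower bound as the data arrive.

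## 1 Introduction

A modeler has fixed a likelihood function $\ell(x|z)$, $z\in\{1,\dots,d\}$, and must choose the prior in
$$p(x)=\sum_z p(z)\,\ell(x|z).$$
This also covers a continuous latent variable whose prior is a mixture of $d$ given distributions. For data $x_1,\dots,x_N$, let $\ell_t$ be the vector with entries $\ell(x_t|z)$. The best negative log likelihood is
$$L^*=\min_p\;-\sum_{t=1}^N\log\langle \ell_t,p\rangle .$$
Lastras-Montaño (2019) treats this minimization as the computation of a rate-distortion function. Following Berger (1971) and Lindsay (1983), he measures the room for improvement in a model through the bound
$$L^*\ \ge\ \sum_t\log\mu_t-N\log\max_z c(z),\qquad c(z)=\frac1N\sum_t\mu_t\,\ell(x_t|z), \tag{1}$$
which holds for all positive $\mu_t$. It is tight when $\mu_t=1/p(x_t)$ for an optimal prior.

The value $L^*$ is fitted in hindsight, so it does not say what can be achieved on unseen data or by an actual code. To address both, require the prior $p_t$ used for $x_t$ to depend only on earlier samples. For discrete data,
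$$\Lambda=-\sum_{t=1}^N\log\langle\ell_t,p_t\rangle$$
is then the length of an arithmetic code, up to rounding. The difference $\Lambda-L^*$ is called the regret.

This is the portfolio selection problem of Cover (1991). For $N\ge d\ge2$ its minimax regret has order $d\log(2+N/d)$ (Ordentlich & Cover, 1998; Orlitsky & Santhanam, 2004). The difficulty is computational. Because the ratios $\ell(x_t|z)/p(x_t)$ are unbounded, a quadratic approximation to an old loss can become very inaccurate when the prior moves. Van Erven et al. (2020) posed the search for a fast method with optimal regret as an open problem, and Zimmert et al. (2022) showed that their proposed candidate fails. The table lists the best guarantees known to us.

| Method | Regret | Time per sample, up to logarithms |
|---|---|---|
| Cover (1991); Kalai & Vempala (2002) | $d\log N$ | polynomial in $d$ and $N$ |
| Orseau et al. (2017) | $\sqrt{dN\log d}$ | $d$ |
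| Luo et al. (2018) | $d^2\log^4N$ | $d^{2.5}N$ |
| Mhammedi & Rakhlin (2022) | $d^2\log^5N$ | $d^3$ |
| Zimmert et al. (2022) | $d^2\log^2N$ | polynomial in $d$ |
| Jézéquel et al. (2022) | $d\log N$ | $d^2N$ |
| **Theorem 1** | $d\log(2+N/d)$ | $d^2$, amortized |
| **Theorem 2** (randomized) | $d\log N$ | $d+d^{5/2}/\sqrt N$, amortized |

Our method keeps $c(z)$ exactly constant in $z$ and lets each $\mu_t\,p(x_t)$ wander in a narrow band around 1. Inside the band, $\mu_t$ is an affine function of the prior, so an old sample needs no attention. We make the slope of this function deliberately too small. As a result, each time a sample is pushed back into the band, the lower bound that we track goes up. This gain pays for the loss of curvature that moving the prior can cause.

Several ingredients come from earlier work. Quadratic surrogates and the log determinant argument go back to Hazan et al. (2007). Paying for restarts with negative regret is due to Luo et al. (2018) and Zimmert et al. (2022). Lazy rank one updates and coordinatewise bands are standard in interior point methods (Karmarkar, 1984; Cohen et al., 2019). The new ingredient is the gain from clipping in Lemma 4. It takes the place of the volumetric barrier of Jézéquel et al. (2022), the closest earlier work.

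## 2 Technical preliminaries

Throughout, $N\ge d\ge2$ is known and the $\ell_t$ are arbitrary nonzero, nonnegative vectors. Logarithms are natural, constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log N$. We count operations on real numbers. We fix, with no attempt at optimization,
$$\rho=10^{-4},\qquad \eta=10^{-5},\qquad \lambda_0=10^{11}.$$

Let $\psi(r)=r-\log(1+r)\ge0$, so that $\psi(r)\le r^2$ for $|r|\le1/2$. For a positive definite matrix $H$, write $\|u\|_H^2=u^\top Hu$ and
$$H^+=H^{-1}-\frac{H^{-1}\mathbf 1\mathbf 1^\top H^{-1}}{\mathbf 1^\top H^{-1}\mathbf 1},\qquad \|G\|_*^2=G^\top H^+G .$$
Thus $\|G\|_*$ is the maximum of $\langle G,u\rangle$ over $\|u\|_H\le1$ with $\mathbf 1^\top u=0$.

We will replace the function $1/y$ by a line, or equivalently $-\log y$ by a quadratic.

**Lemma 1 (anchors).** *Let $\mu(\cdot)$ be a line of slope $-h$, let $y>0$, and put $\beta=y\mu(y)-1$ and $\kappa=hy^2$. Suppose $|\beta|\le2\rho$ and $\kappa\in[0.69,0.81]$. Then there is a unique* anchor *$a=y(1-v)$ with $|v|\le0.01$ and $a\mu(a)=1$.*

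*Let $q$ be the quadratic with $q'=-\mu$ and $q(a)=-\log a$, and let $V=-\log y-q(y)$. Then $v$ and $V$ depend only on $(\beta,\kappa)$, vanish at $\beta=0$, and satisfy*
$$3\le\frac{\partial v}{\partial\beta}\le6,\qquad \frac{\partial V}{\partial\beta}=v,\qquad\frac{\partial V}{\partial\kappa}=\frac{v^2}2 .$$
*In particular, $3|\beta|\le|v|\le6|\beta|$ and $V\ge\frac32\beta^2$.*

*Proof.* Let $\chi(v)=-\log(1-v)-v-\kappa v^2/2$. Since $y\mu(a)=1+\beta+\kappa v$, the equation $a\mu(a)=1$ reads $\chi'(v)=\beta$. On $|v|\le0.01$ we have $\chi''=(1-v)^{-2}-\kappa\in[\frac16,\frac13]$. This gives existence, uniqueness and the bounds on $\partial v/\partial\beta$. Expanding $q$ around $a$ gives
$$V=\log(1-v)+\frac v{1-v}-\frac{\kappa v^2}2=\beta v-\chi(v).$$
Differentiating and using $\chi'(v)=\beta$ gives the two derivatives of $V$. ∎

## 3 The main mathematical results

**Theorem 1 (minimax regret in quadratic time per sample).** *There is a deterministic algorithm that satisfies, for every sequence $\ell_1,\dots,\ell_N$,*
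$$\Lambda-L^*=O\big(d\log(2+N/d)\big).$$
*It performs $O(Nd^2\log^2N)$ operations in total and stores $O(d^3\log^2N)$ numbers.*

**Theorem 2 (logarithmic regret in nearly linear time).** *There is a randomized algorithm that satisfies, for every sequence fixed in advance,*
$$\mathbb E\Lambda-L^*=O(d\log N).$$
*It performs $\tilde O(dN+d^{5/2}\sqrt N)$ operations in expectation and stores $\tilde O(d^2)$ numbers.*

Both algorithms are built on one procedure.

### 3.1 A procedure that tracks the lower bound

The procedure has a parameter $\lambda\ge\lambda_0$, and holds a prior $p$ and a matrix $H$ defined below. At each step it receives a function
$$f(u)=A-\langle G,u-p\rangle+w\,\psi(\langle g,u\rangle-1), \tag{2}$$
where $g\ge0$, $\langle g,p\rangle=1$, either $w=0$ or $w\ge1$, and $\|G\|_*\le2\eta$. The norm uses $H$ at the start of the step. The loss $-\log\langle\ell_t,u\rangle$ has this form, with
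$$A=-\log\langle\ell_t,p\rangle,\qquad G=g=\ell_t/\langle\ell_t,p\rangle,\qquad w=1. \tag{3}$$

After receiving $f_1,f_2,\dots$, the procedure tracks
$$F(u)=-\lambda\sum_z\log(du_z)+\sum_kf_k(u)=\text{const}+\langle b,u\rangle-\sum_sw_s\log\langle g_s,u\rangle .$$
We call the terms indexed by $s$ *rows*. The $d$ initial rows have the coordinate vectors as their $g_s$, and weight $\lambda$.

Each row carries a line $\mu_s(y)=\alpha_s-h_sy$. At the current prior, put
$$y_s=\langle g_s,p\rangle,\quad \mu_s=\mu_s(y_s),\quad \beta_s=\mu_sy_s-1,\quad\kappa_s=h_sy_s^2,\quad H=\sum_sw_sh_sg_sg_s^\top .$$
Given $y_s$, the pair $(\beta_s,\kappa_s)$ determines the line. Between steps we maintain
$$\mathbf 1^\top p=1,\qquad \sum_sw_s\mu_sg_s-b\ \text{ is a multiple of }\mathbf 1. \tag{4}$$
When $b=0$, this says that the function $c(z)$ of (1), with the initial rows included, is constant.

At the start, $p$ is uniform, $b=0$, and $(\beta_s,\kappa_s)=(0,\frac34)$. A step consists of four operations.

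1. **Append.** Add $wg-G$ to $b$. If $w\ne0$, add the row $(g,w)$ with $(\beta,\kappa)=(0,\frac34)$.
2. **Clip.** Replace each $\beta_s$ by the nearest point of $[-\rho,\rho]$, keeping $\kappa_s$.
3. **Reset.** Replace each $\kappa_s\notin[0.7,0.8]$ by $\frac34$, keeping $\beta_s$.
4. **Solve.** Keeping the lines, move $p$ to the solution of the linear system (4).

For the analysis, let $e_s$ be $\beta_s$ minus its clipped value. Norms of vectors indexed by rows are weighted:
$$\|e\|_1=\sum_s w_s|e_s|,\qquad \|e\|_2^2=\sum_s w_se_s^2.$$
Since $w_s\ge1$, we have $\max_s|e_s|\le\|e\|_2\le\|e\|_1$. Let $a_s,v_s,q_s,V_s$ be given by Lemma 1.

**Lemma 2 (stability).** *After every step, $p>0$, $\|e\|_2\le2\eta$, $|\beta_s|\le2\rho$ and $\kappa_s\in[0.69,0.81]$.*

*Suppose Solve moves $p$ to $p'$ and $y_s$ to $y_s(1+\delta_s)$. Let $H'$ be the matrix after Reset and $e$ the vector removed by Clip. Then*
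$$\Delta:=\|p'-p\|_{H'}\le1.1\|G\|_*+1.2\|e\|_2,\qquad \|\delta\|_2\le6\eta .$$
*Moreover, Solve changes $\beta_s$ by at most $|\delta_s|/3$ and moves no anchor.*

*Proof.* We use induction on the steps. A reset multiplies $h_s$ by at least $0.75/0.81$, so $H'\succeq0.9H$. Reset leaves each $\mu_s$ unchanged. Hence
$$p'-p=H'^+(G-Y),\qquad Y=\sum_sw_se_sg_s/y_s .$$
Write $\|\cdot\|_{*'}$ for the norm associated with $H'$. All $\kappa_s$ are at least $0.7$ after Reset. This gives $\|\delta\|_2\le1.2\Delta$ and, by the Cauchy–Schwarz inequality, $\|Y\|_{*'}\le1.2\|e\|_2$. Also $\|G\|_{*'}\le1.1\|G\|_*$. The bound on $\Delta$ follows, so $\Delta\le4.6\eta$ and $\|\delta\|_2\le6\eta$.

The new parameters are
$$\kappa_s'=\kappa_s(1+\delta_s)^2,\qquad \beta_s'=\beta_s+(1+\beta_s-\kappa_s-\kappa_s\delta_s)\,\delta_s .$$
The factor multiplying $\delta_s$ has absolute value at most $0.3+\rho+6\eta<1/3$. Since $|\beta_s|\le\rho$ after Clip, the new excess vector has norm at most $\|\delta\|_2/3\le2\eta$. The ranges for $\beta_s'$ and $\kappa_s'$ follow, and the initial rows give $p'>0$.

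Finally, the old anchor still satisfies $a\mu_s(a)=1$ and lies within 1% of the new $y_s$. By uniqueness it is the new anchor. ∎

The initial rows ensure that $H\succeq0.69\lambda\,\mathrm{diag}(p_z^{-2})$ at all times. Therefore
$$g^\top H^{-1}g\le1.5\,\langle g,p\rangle^2/\lambda\qquad\text{for all }g\ge0. \tag{5}$$
In particular, the input (3) always satisfies $\|G\|_*\le2\eta$.

We use four running quantities:

- $E$, the sum of $\|e\|_1$ over all Clip operations so far;
- $I$, the sum of the increments of $\log\det H$ caused by Append;
- $W=\sum_sw_s$;
- $S=\sum_sw_sh_s(y_s-a_s)^2=\sum_sw_s\kappa_sv_s^2$.

By Lemma 1, $\|\beta\|_2^2\le S\le30\|\beta\|_2^2$.

**Lemma 3 (resets require clipping).** *A row with $\kappa_s\notin[0.72,0.78]$ has been clipped by a total of at least $1/500$ since its last reset, or since its creation if it was never reset. Consequently the weights of all resets sum to at most $500E$, and*
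$$I\le d\log\frac{4W}{3\lambda d}-2\sum_z\log(dp_z)+\frac{500E}\lambda . \tag{6}$$

*Proof.* Over the period in question $h_s$ is constant, so $\log y_s$ has changed by at least $\frac12\log(0.78/0.75)>0.019$. At both ends, $|\log(a_s/y_s)|\le13\rho$. Hence $\log a_s$ has changed by at least $0.016$. Only clips move the anchor in this period, and by Lemma 1 each changes $\log a_s$ by at most $7|e_s|$. This proves the first two claims.

Perform the resets one at a time. One that lowers $h_s$ multiplies $\det H$ by $1-\theta$. Here $\theta\le0.1$, because the new matrix dominates $0.9H$, and $\theta\le0.06\cdot1.5\,w_s/\lambda$ by (5). So it lowers $\log\det H$ by at most $w_s/\lambda$. It follows that
$$I\le\log(\det H/\det H_0)+500E/\lambda,$$
where the initial matrix $H_0$ is $\frac34\lambda d^2$ times the identity.

Let $P=\mathrm{diag}(p)$. Since $g_s\ge0$, we have $\mathrm{tr}(PHP)\le\sum_sw_s\kappa_s\le W$. Thus $\det H\le(W/d)^d\prod_zp_z^{-2}$, which gives (6). ∎

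### 3.2 Lower bound on the negative log likelihood: the gain from clipping

The term $500E/\lambda$ in (6) accounts for lost curvature. The next lemma provides a gain that outweighs it.

**Lemma 4 (the tracked lower bound).** *After every step, for every strictly positive prior $u$,*
$$F(u)\ \ge\ \sum_k\Big(A_k-\tfrac12\|G_k\|_*^2\Big)+\rho(2E+S)+\lambda\sum_z\psi(\mu_zu_z-1), \tag{7}$$
*where $\mu_z$ belongs to the $z$th initial row.*

*Proof.* Let $Q$ be obtained from $F$ by replacing $-\log$ in each row by $q_s$. It is a quadratic with Hessian $H$, and
$$Q(p)=F(p)-\sum_sw_sV_s .$$
Condition (4) says that $p$ minimizes $Q$ on the hyperplane $\mathbf 1^\top u=1$. Initially $Q(p)=0$. We follow this value through one step.

*Append* increases it by $f(p)=A$, since the new row has $V=0$.

*Clip* increases it by at least $3\rho\|e\|_1$. Indeed, $\partial V/\partial\beta$ has the sign of $\beta$, and has magnitude at least $3\rho$ when $|\beta|\ge\rho$.

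*Reset* of row $s$ decreases it by at most $w_s\cdot0.06\cdot(6\rho)^2/2\le2\rho^2w_s$.

*Solve* leaves the function $Q$ unchanged, because no anchor moves. It decreases $Q(p)$ by exactly $\frac12\|G-Y\|_{*'}^2$. If there was no reset, then $\|G\|_{*'}\le\|G\|_*$. Otherwise $\|G\|_{*'}^2\le\|G\|_*^2/0.9$. Using $\|G\|_*\le2\eta$, $\|e\|_2\le2\eta$ and $\|Y\|_{*'}\le1.2\|e\|_2$, we get
$$\tfrac12\|G-Y\|_{*'}^2\le\tfrac12\|G\|_*^2+\eta^2\,1\{\text{some row was reset}\}+5\eta\|e\|_1 .$$

Sum over the steps and apply Lemma 3. The coefficient of $E$ is at least
$$3\rho-1000\rho^2-500\eta^2-5\eta\ge2\rho,$$
and so
$$Q(p)\ge\sum_k\Big(A_k-\tfrac12\|G_k\|_*^2\Big)+2\rho E. \tag{8}$$

It remains to compare $Q(p)$ with $F(u)$, which we do by the convexity argument behind (1). By (4),
$$\langle b,u-p\rangle=\sum_sw_s\mu_s\langle g_s,u-p\rangle.$$
Substituting this in $F(u)-F(p)$ gives the identity
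$$F(u)=Q(p)+\sum_sw_s\big(V_s-\psi(\beta_s)\big)+\sum_sw_s\,\psi\big(\mu_s\langle g_s,u\rangle-1\big).$$
The first sum is at least $\frac12\|\beta\|_2^2\ge\rho S$. The terms of the second sum are nonnegative, and we keep those of the initial rows. Together with (8), this proves (7). ∎

### 3.3 Proof of Theorem 1

Take $\lambda=\lambda_0$. Predict each sample with the current prior, and then give the input (3) to the procedure. Let $\Lambda_\tau$ and $L_\tau^*$ refer to the first $\tau$ samples. Then $W=\tau+\lambda d$ and $b=0$.

By (4), $\sum_sw_s\mu_sg_s=\nu\mathbf 1$ for some $\nu$. Taking the inner product with $p$ gives $\nu\le(1+2\rho)W$. Also $\lambda\mu_z\le\nu$ and $\mu_zp_z\ge1-2\rho$. Hence
$$p_z\ge\lambda/(2W). \tag{9}$$

Append increases $\log\det H$ by $\log(1+\frac34g^\top H^{-1}g)$. By (5) this is at least $\frac12\|g\|_*^2$. So (6) and (9) give
$$\tfrac12\sum_k\|G_k\|_*^2\le I\le3d\log\frac{2W}{\lambda d}+\rho E. \tag{10}$$

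Let $u^*$ attain $L_\tau^*$, and put $u=(\tau u^*+\lambda\mathbf 1)/W$. Then
$$F(u)\le L_\tau^*+\tau\log\frac W\tau+\lambda d\log\frac W{\lambda d}\le L^*_\tau+\lambda d\Big(1+\log\frac W{\lambda d}\Big).$$
Combining this with (7) and (10), we obtain for an absolute constant $C_0$ and every $\tau$,
$$\Lambda_\tau-L_\tau^*+\rho(E+S)\ \le\ C_0\,d\log(2+\tau/d). \tag{11}$$

This already bounds the regret. To control the cost, let $K=d\log(2+N/d)$, and restart the procedure from scratch after any step that leaves $\rho(E+S)\ge C_0K$. Call the stretches between restarts *epochs*.

By (11), a completed epoch has nonpositive regret against every prior, and the last epoch has regret at most $C_0K$. Hence $\Lambda-L^*\le C_0K$. The Appendix shows that exactly these predictions can be computed within the stated time and memory. ∎

### 3.4 Proof of Theorem 2

We give the procedure whole batches of samples and keep only a few rows. The sampling follows the idea of online row sampling (Cohen et al., 2016), and the rare random changes of prediction are in the spirit of Kalai & Vempala (2005).

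**Batches.** During a batch, $p$ and $H$ are fixed. Put $g_t=\ell_t/\langle\ell_t,p\rangle$ and $A_t=-\log\langle\ell_t,p\rangle$. Suppose for now that we have estimates
$$\|g_t\|_*\le\sigma_t\le2\|g_t\|_* , \tag{12}$$
determined by $g_t$ and by information available when the batch begins. By (5), $\sigma_t^2\le6/\lambda\le\eta^2$.

The batch closes once $\sum_t\sigma_t\ge\eta$, so this sum never exceeds $2\eta$. For the analysis we also close the last batch at time $N$.

At the start of the batch, draw $U$ uniformly from $[0,2\eta]$. Assign to the samples consecutive subintervals of lengths $\sigma_t$. Let $J$ be the sample whose interval contains $U$, if there is one. Predict with $p$ up to and including time $J$, and for the rest of the batch with
$$p+\frac{2\eta}{\sigma_J}H^+g_J .$$
This is a prior, because the displacement sums to zero and has $H$-norm at most $2\eta$, while $H\succeq0.69\lambda\,\mathrm{diag}(p_z^{-2})$.

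When the batch closes, give the procedure the function (2) with $A=\sum_tA_t$ and $G=\sum_tg_t$. If $J$ exists and $\sigma_J^2>1/N$, then with probability $\sigma_J/\eta$ *keep* its row: take $g=g_J$ and $w=2\eta^2/\sigma_J^2$. Otherwise take $w=0$.

**One batch.** Condition on the information available when the batch begins, excluding $U$. Since the data are fixed, this determines the batch.

A sample with $\sigma_t^2>1/N$ is kept with probability $\sigma_t^2/(2\eta^2)$, the reciprocal of its weight. Since $\psi\ge0$,
$$\mathbb Ef(u)\le-\sum_t\log\langle\ell_t,u\rangle,\qquad \sum_t\sigma_t^2\le\frac{\text{batch length}}N+2\eta^2\Pr(\text{a row is kept}). \tag{13}$$

Let $r_t=\langle g_t,p_t-p\rangle$. Then $|r_t|\le2\eta\sigma_t$ and $\mathbb Er_t=\sum_{t'<t}g_t^\top H^+g_{t'}$, the sum being over the batch. Therefore
$$\sum_t\mathbb Er_t=\tfrac12\|G\|_*^2-\tfrac12\sum_t\|g_t\|_*^2.$$
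The loss at time $t$ is at most $A_t-r_t+r_t^2$. So the expected loss of the batch is at most
$$A-\tfrac12\|G\|_*^2+\sum_t\sigma_t^2 . \tag{14}$$

**Epochs and regret.** Epoch $j=0,1,\dots$ runs the procedure from scratch with $\lambda=2^j\lambda_0$. Put $R_j=2\lambda d\log N$. The epoch ends after a step that leaves $\rho E\ge3R_j$ or $\min_zp_z<N^{-8}$. Let $n_j$ be the number of rows that it keeps.

Throughout an epoch, $p_z\ge N^{-9}$ and $W\le\lambda d+N^2$. Each kept row has $w\|g\|_*^2\ge\eta^2/2$, and so adds at least $\eta^2/4$ to $I$. By (6),
$$2\eta^2n_j\le8I\le160\,d\log N+4000E/\lambda . \tag{15}$$

Let $u^*$ attain $L^*$, and put $u=(1-\frac1N)u^*+\frac1{Nd}\mathbf 1$. The total loss of $u$ is at most $L^*+2$. By (13) and (14),
$$\mathbb E\Lambda-L^*\le3+\mathbb E\sum_jB_j,\qquad B_j=2\eta^2n_j+\sum_{k\in\text{epoch }j}\Big(A_k-\tfrac12\|G_k\|_*^2-f_k(u)\Big).$$
Since $-\lambda\sum_z\log(du_z)\le\lambda d\log N$, inequalities (7) and (15) give
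$$B_j\le R_j-\rho E-\lambda\sum_z\psi(\mu_zu_z-1).$$

If $p_z<N^{-8}$, then $\mu_zu_z\ge0.99N^6$, and so $\lambda\psi(\mu_zu_z-1)\ge0.49\lambda N^6\ge3R_j$. Under either stopping rule, a completed epoch therefore has
$$B_j\le-2R_j=-R_{j+1}.$$
The last epoch has $B_j\le R_j$. Hence $\sum_jB_j\le R_0=O(d\log N)$.

**Cost.** Once $\lambda>6N^2/\eta^2$, no batch can reach $\sum_t\sigma_t\ge\eta$. So there are $O(\log N)$ epochs.

Before the last step of an epoch we have $E=O(\lambda d\log N)$, so (15) gives $n_j=O(d\log N)$. Every row has weight at least $\eta^2\lambda/3$. By Lemma 3 the epoch therefore has $O(d\log N)$ resets, counting at most one per row in its last step. Each Append or Reset updates $H^{-1}$ in $O(d^2)$ operations. The rest of a step takes $\tilde O(d^2)$.

By (13), $\mathbb E\sum_{t\le N}\sigma_t^2=\tilde O(d)$. By the Cauchy–Schwarz inequality, the expected number of batches is at most
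$$1+\eta^{-1}\,\mathbb E\sum_{t\le N}\sigma_t=\tilde O(\sqrt{dN}).$$

**The estimates (12).** We use random projections, as in Spielman & Srivastava (2011). At the start of each batch, draw $O(\log N)$ independent vectors
$$\zeta=H^+\sum_s\sqrt{w_sh_s}\,\xi_sg_s,$$
where the $\xi_s$ are standard Gaussians. This costs $\tilde O(d^2)$, and each $\zeta$ has covariance $H^+$. Let $\sigma_t^2$ be twice the average of $\langle g_t,\zeta\rangle^2$, which costs $\tilde O(d)$ per sample. By the chi-square tail bound and a union bound, (12) holds throughout except with probability $N^{-3}$.

The analysis above applies to the ideal process in which each $\sigma_t$ is truncated to the interval (12). The actual algorithm agrees with it outside the exceptional event, and we add two safeguards:

- It switches permanently to the uniform prior if an operation is undefined, a prediction is not a prior, or it exceeds the $\tilde O(Nd^2)$ time or $\tilde O(d^2)$ memory that the ideal process always respects.
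- It mixes each prediction with weight $1/N$ of the uniform prior.

Mixing adds at most 2 to the regret, and caps the regret at $N\log(dN)$. The exceptional event thus contributes $O(1)$ to the expected regret and $\tilde O(1)$ to the expected time. ∎

## 4 Consequences for the modeling task

For independent data, a single pass both locates the optimal negative log likelihood and produces a prior that nearly attains it on new samples. The model need not be correct.

**Corollary 3.** *Let the $x_t$ be i.i.d. from any law with $\mathbb E|\log\langle\ell_1,\mathbf 1\rangle|<\infty$. Let $\mathcal L(p)=-\mathbb E\log\langle\ell_1,p\rangle$, and let $\bar p$ be the average of the predictions. For either algorithm,*
$$\mathbb E\mathcal L(\bar p)-\min_p\mathcal L(p)=O\Big(\frac{d\log N}N\Big).$$
*For the deterministic algorithm, with probability at least $1-\gamma$,*
$$\Lambda-C_0\,d\log(2+N/d)\ \le\ L^*\ \le\ \Lambda+\log(1/\gamma).$$

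*Proof.* Let $p^*$ minimize $\mathcal L$. Convexity and independence give $N\,\mathbb E\mathcal L(\bar p)\le\mathbb E\Lambda$. Also $\mathbb EL^*\le N\mathcal L(p^*)$. The first claim now follows from the regret bounds.

The first order condition at $p^*$ is $\mathbb E[\ell(x_1|z)/\langle\ell_1,p^*\rangle]\le1$ for all $z$. Hence $\prod_t\langle\ell_t,p_t\rangle/\langle\ell_t,p^*\rangle$ has mean at most 1. Markov's inequality gives the upper bound on $L^*$, and Theorem 1 gives the lower bound. ∎

In particular, Theorem 2 yields a prior with expected excess negative log likelihood $\varepsilon$ in $\tilde O(d^2/\varepsilon+d^3/\sqrt\varepsilon)$ operations.

## 5 Conclusions and future work

We have shown that the rate-distortion bound on negative log likelihood can be maintained as samples arrive. Doing so gives regret of minimax order at a cost per sample that is quadratic in $d$ and polylogarithmic in $N$. With randomization, logarithmic regret on long sequences costs little more than reading the input.

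The running times are amortized and assume exact arithmetic. The constants in the proofs are very large, and we report no experiments. It remains to determine how small the constants can be made, whether the sharp leading term $\frac{d-1}2\log N$ is attainable at this cost, and whether Theorem 2 has a deterministic counterpart.

## 6 Appendix

### 6.1 Supporting proof for the running time in Theorem 1

Consider an epoch of $\tau$ steps. At the start of every step, $E+S=O(K)$. So the rows with $|\beta_s|>\rho$ have total weight $O(K)$, and by the Cauchy–Schwarz inequality one step adds $O(\sqrt K)$ to $E$. Lemmas 2 and 3 and inequality (10) now give, for the whole epoch,
$$E=O(K),\qquad I=O(K),\qquad \sum_k\Delta_k^2=O(K),\qquad \#\text{resets}=O(K). \tag{16}$$

Next take $u$ uniform in (7). Its loss on each sample exceeds ours by at most $\log d$, so $E+S=O(\tau\log d)$. Thus the number of resets is also $O(\tau\log d)$, and a completed epoch has $K=O(\tau\log d)$.

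**Linear algebra.** We maintain $H$, $H^{-1}$, and the sums
$$\sum_sw_s\alpha_sg_s,\qquad \sum_sw_sh_sa_sg_s,\qquad \sum_sw_sh_sa_s^2.$$
They determine the solution of (4) and the value of $S$ in $O(d^2)$ operations. Clipping a row does not change $H$, and costs $O(d)$. Appending or resetting a row costs $O(d^2)$ by the Sherman–Morrison formula. It remains to find the rows that need attention.

**Quiet rows.** Call a row *quiet* if $|\beta_s|\le\rho/2$ and $\kappa_s\in[0.72,0.78]$. By Lemma 3 and the bound $\|\beta\|_2^2\le S$, only $O(K)$ rows are not quiet at the start of a step. The initial rows are examined at every step. Any other row that is new, or is found not to be quiet, is examined again at the next step.

By Lemma 2, a row found to be quiet needs no action as long as its subsequent values of $|\delta_s|$ sum to at most $\rho$. Suppose we hold a bound $\theta_s\ge h_sg_s^\top H^{-1}g_s$. Then $|\delta_s|\le1.2\sqrt{\theta_s}\,\Delta$. We may therefore ignore the row until the running sum of the $\Delta_k$ has grown by more than $\rho/(2\sqrt{\theta_s})$. These deadlines are kept in a heap.

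**Maintaining the bounds.** When a row is appended or reset, compute its $\theta_s$ exactly. The value is at most 1. At Append it is also at most the increment of $\log\det H$. Increasing $H$ preserves the bounds of all other rows.

A reset that decreases $H$ adds a matrix $\omega\omega^\top$ to $H^{-1}$. Since the new matrix dominates $0.9H$, we have $\omega^\top H\omega\le1/9$. Add $h_s\langle g_s,\omega\rangle^2$ to every other $\theta_s$. This raises their sum by at most $1/9$. By (16), $\sum_s\theta_s=O(K)$ at all times.

In a step with a reset we also examine all rows and renew their deadlines. Including the updates of the bounds, this takes $O(\tau K)$ row visits per epoch.

**Counting deadlines.** Between resets, row $s$ reaches its deadline at most $2\sqrt{\theta_s}/\rho$ times per unit of $\sum_k\Delta_k$. The Cauchy–Schwarz inequality gives
$$\sum_s\sqrt{\theta_s}=O(\sqrt{\tau K}),\qquad\sum_k\Delta_k=O(\sqrt{\tau K}).$$
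So $O(\tau K)$ deadlines are reached in the epoch.

Altogether there are $O(\tau K)$ row visits, each costing $O(d+\log N)$. The epoch therefore costs $O(\tau d^2\log^2N)$.

### 6.2 Supporting proof for the memory in Theorem 1

A row that will never be clipped or reset can be discarded once it has been added to the maintained sums. We recognize such rows using disjoint groups of stored rows, in analogy with the spanner bundles of Koutis (2014).

**Most rows move little.** A data row is created with $y_s=a_s=1$. Let $E_s$ be its total clipping. Clips change $\log a_s$ by at most $7E_s$ in total. The row has at most $500E_s$ resets, each changing $\log a_s$ by at most $13\rho$. Hence $|\log y_s|\le2|v_s|+8E_s$. Summing over the data rows, at the start of every step we have
$$\sum_s\min\{(y_s-1)^2,1\}=O(S+E)\le C_1K \tag{17}$$
for an absolute constant $C_1$.

**The rule.** Put $\epsilon=\rho^2/4$ and $\tilde g_s=g_s-\mathbf 1$, so that $\langle\tilde g_s,p\rangle=y_s-1$. Keep $m=\lceil4C_1K/\epsilon\rceil$ groups, initially empty, with matrices
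$$M_i=\epsilon\,\mathrm{Id}+\sum_{s\in\text{group }i}\tilde g_s\tilde g_s^\top .$$
Discard a new row if $\sum_i\tilde g^\top M_i^{-1}\tilde g\le m$. Otherwise store it in a group with $\tilde g^\top M_i^{-1}\tilde g>1$.

A binary tree of partial sums of the $M_i^{-1}$ supports the test, the search and the update in $O(d^2\log m)$ operations. Setting it up costs $O(Kd^2)$ per epoch. This fits the time bound, since $K=O(\tau\log d)$ for completed epochs and $K=O(N)$ for the last.

**Discarded rows never need attention.** Fix a discarded row and a later step of the epoch. More than half of the groups have $\tilde g^\top M_i^{-1}\tilde g\le2$, because this held when the row was discarded and the $M_i$ only grow. By (17), at most a quarter of the groups have $\sum_s(y_s-1)^2>\epsilon$.

So some group has both $\tilde g^\top M_i^{-1}\tilde g\le2$ and $p^\top M_ip\le2\epsilon$. By the Cauchy–Schwarz inequality, $r=\langle\tilde g,p\rangle$ satisfies $|r|\le2\sqrt\epsilon=\rho$. With its original line, the row has
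$$\beta=r/4-3r^2/4,\qquad \kappa=\tfrac34(1+r)^2,$$
so it is neither clipped nor reset. Discarding therefore changes no prediction.

**Few rows are stored.** By (9), the entries of each $g_s$ are $O(N)$, so $\log\det(M_i/\epsilon)=O(d\log N)$. Each insertion at least doubles $\det M_i$. Every group thus holds $O(d\log N)$ rows, and the total memory is $O(md^2\log N)=O(d^3\log^2N)$. ∎
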